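# Causal Inference on Networks under Exposure-Propensity Bounds: What the Sensitivity Model Identifies

Claude

*Autonomous unpublished manuscript*

## Abstract

Spillover effects are usually estimated through an exposure mapping that the analyst has to guess. Schröder et al. (2026) allow for a wrong guess by bounding the ratio of the true and the working exposure propensity, say by $1\pm\delta$, at every covariate value. We ask what this assumption identifies. It does not imply the bounds proposed for it. It can still be informative, because variation in the treatment propensities can force the two mappings to agree on most units.

We determine the largest possible probability of disagreement, uniformly in the degree and over all true mappings. It is linear in $\delta$ for counts and unweighted thresholds, with exact constants. It is $\Theta(\sqrt\delta)$ for thresholds with a bounded number of tie strengths, and $\exp(-\Theta(\sqrt{\log(1/\delta)}))$ when two such thresholds are combined. For one threshold with arbitrary weights it is always polynomial, and it is $\Theta(\sqrt\delta)$ if the propensities vary widely. For monotone mappings it does not vanish. For binary exposures with overlap, these rates are the optimal worst-case widths of bounds computed from the working exposure. For every weighted threshold, reweighting by the neighbors' treatments reduces the width to order $\delta$.

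## 1 Introduction

Evaluating an intervention on a network requires a view on how one unit's treatment reaches another unit's outcome. An *exposure mapping* encodes this view (Aronow & Samii, 2017), and it is rarely known exactly.

**Example:** *A campaign promotes a heating subsidy. The analyst calls a household exposed if a weighted majority of its contacts was approached, with relatives counting double. Households may in fact respond to some other rule. Suppose the two rules give almost the same chance of exposure in every type of neighborhood. Must they select almost the same households?*

This question underlies the sensitivity model of Schröder et al. (2026), who link the working mapping $g$ to the true mapping $g^*$ through
$$b^-(z,\mathbf x)\le \frac{P(g^*(\mathbf T)=z\mid \mathbf x)}{P(g(\mathbf T)=z\mid \mathbf x)}\le b^+(z,\mathbf x)\qquad\text{for all }z,\mathbf x. \tag{1}$$
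Condition (1) compares two marginal laws, whereas bias depends on the joint law of the two exposures. At a single covariate value it therefore says very little. However, the same two mappings must satisfy (1) under every assignment law that the covariates produce. We show how much this restricts them. Our contributions are:

① We show that the bounds of Schröder et al. can miss the true potential outcome under (1), and we give valid bounds in terms of a *misclassification modulus*.

② We bound this modulus from above and below for counts, thresholds, combinations of thresholds, and monotone mappings. This is our main result.

③ We construct *margin weights* that give bounds of width $O(\delta)$ for every weighted threshold.

## 2 Related work

**Misspecified exposure mappings:** Sävje (2024) and Park & Yang (2026) study what exposure-based estimators target when the mapping is wrong. Leung (2022) and Xu & Forastiere (2026) consider spillovers beyond direct neighbors. Schröder et al. (2026) introduce (1) and adapt the sharp bounds for unobserved confounding of Dorn & Guo (2023) and Frauen et al. (2023). Once a misclassification rate is given, trimming bounds (Horowitz & Manski, 1995) and attenuation formulas (Aigner, 1973) are classical. *Our task is to derive that rate from (1).*

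**Recovering thresholds from averages:** Chow (1961) showed that a threshold function is determined, among all functions with values in $[0,1]$, by its Fourier coefficients of degree at most one. The robust version of De et al. (2014, Theorem 7) gives the misclassification bound $\exp(-\Omega(\log^{1/3}(1/\delta)))$ in our setting, for one threshold and treatment probability $1/2$. They also prove that these coefficients cannot give a polynomial bound. Diakonikolas & Kane (2019) treat polynomial thresholds, with much weaker rates. *We obtain polynomial bounds by using the whole family of assignment laws.*

**Research gap:** To our knowledge, no earlier work establishes whether (1) restricts the joint law of the working and true exposures, or at what rate.

## 3 Setup

**Notation:** For $q\in(0,1)^n$, $P_q$ and $\mathbb E_q$ refer to independent $T_j\sim\mathrm{Bernoulli}(q_j)$. We write
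$$B_\lambda(p)=\{q:\ |\operatorname{logit}q_j-\operatorname{logit}p_j|\le\lambda\text{ for all }j\}.$$

### 3.1 Network setting

Fix a unit. We condition on its own treatment throughout and drop it from the notation. The vector $\mathbf T\in\{0,1\}^n$ holds the treatments of the other units that may affect it. Given covariates $\mathbf X=\mathbf x$, it has law $P_{p(\mathbf x)}$.

### 3.2 Exposure mappings

Let $Z=g(\mathbf T)$ and $Z^*=g^*(\mathbf T)$. We consider three kinds of working mappings.

① **Means:** $g(t)=w\cdot t$. For $w\in\{0,1\}^n$ this is the *count* of treated neighbors, which is equivalent to their share.

② **Thresholds:** $g(t)=\mathbf 1[w\cdot t\ge c]$. The threshold is *unweighted* if $w\in\{0,1\}^n$. It has *$J$ tie strengths* if the nonzero weights take at most $J$ values.

③ **Compound rules:** Boolean functions of $r$ thresholds, such as "enough friends and enough colleagues", and general monotone binary mappings.

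The true mapping is any function with values in the range of $g$. It may use units that $g$ ignores, which covers higher-order spillovers. It may also use a random seed independent of everything else. By Lemma A.4, the seed does not affect the modulus defined below.

### 3.3 Causal inference on networks

The targets are $\mu(z,\mathbf x)=\mathbb E[Y(z)\mid\mathbf x]$ and, for binary exposures, the spillover effect $\tau(\mathbf x)=\mu(1,\mathbf x)-\mu(0,\mathbf x)$.

**Assumption 3.1** (Consistency and unconfoundedness). $Y=Y(Z^*)$, and the potential outcomes are integrable and independent of $\mathbf T$ given $\mathbf X$.

**Assumption 3.2** (Propensity variation). Fix $\eta\in(0,1/2]$ and $\lambda>0$. At the covariate value of interest, $p=p(\mathbf x)$ lies in $[\eta,1-\eta]^n$. As $\mathbf x'$ varies, $p(\mathbf x')$ attains all corners of some box containing $B_\lambda(p)$.

Assumption 3.2 holds at interior propensities when $\mathbf X$ contains the neighbors' covariates, these vary freely, and each neighbor's propensity is a fixed nonconstant function of its own covariates. Some variation is needed. If all treatments are fair coins at every $\mathbf x$, then $g(t)=t_1$ and $g^*(t)=t_2$ satisfy (1) with $b^\pm=1$.

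### 3.4 Objective: the content of the ratio bound

Suppose (1) holds with $1-\delta\le b^-\le b^+\le1+\delta$, where $\delta>0$. Probabilities under $P_q$ are affine in each $q_j$, so linear inequalities between them extend from the corners of a box to the whole box. Hence
$$|P_q(Z^*=z)-P_q(Z=z)|\le\delta\,P_q(Z=z)\qquad\text{for all }z\text{ and }q\in B_\lambda(p). \tag{2}$$

**Definition 3.3.** A mapping $g^*$ satisfying (2) is *$\delta$-admissible*. The *misclassification modulus* of a class of working mappings is
$$\omega(\delta)=\sup P_p(Z^*\ne Z).$$
The supremum is over all $n$, all $p\in[\eta,1-\eta]^n$, all $g$ in the class, and all $\delta$-admissible $g^*$.

## 4 Our partial identification results

We first reduce the causal problem to the modulus (Section 4.1), then evaluate the modulus (Section 4.2), and finally narrow the bounds by reweighting (Section 4.3). Proofs are in Supplement A.

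### 4.1 Derivation of the bounds

**Why new bounds are needed:** Theorem 4.2 of Schröder et al. gives the upper bound
$$Q+\frac{\mathbb E[(Y-Q)_+\mid z,\mathbf x]}{b^-}-\frac{\mathbb E[(Q-Y)_+\mid z,\mathbf x]}{b^+},$$
where $Q$ is the conditional outcome quantile at level $(1-b^-)b^+/(b^+-b^-)$. This is sharp if the density of $Y(z)$ relative to the observed outcome law is assumed to lie in $[1/b^+,1/b^-]$. That assumption does not follow from (1).

Take three neighbors treated by fair coins. Put the working threshold on their treated share at $1/2$ and the true threshold at $3/4$. With tolerance $1/4$, the authors' threshold construction gives $b^-=1/4$ and $b^+=7/4$, and (1) holds. Let $Y(z)=z$. Given $Z=1$, the outcome is Bernoulli$(1/4)$, so $Q=1$ and the upper bound equals $4/7$. The true value is $1$.

Valid bounds must allow for misclassified units. Write $\pi_z=P_p(Z=z)$.

**Proposition 4.1** (Valid bounds). *Let Assumption 3.1 hold and let $g^*$ be $\delta$-admissible.*

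*(i) If $0<\kappa\le P_p(Z^*=z\mid Z=z)$, then*
$$\sup_Q\Big\{Q-\frac{\mathbb E[(Q-Y)_+\mid z,\mathbf x]}{\kappa}\Big\}\le\mu(z,\mathbf x)\le\inf_Q\Big\{Q+\frac{\mathbb E[(Y-Q)_+\mid z,\mathbf x]}{\kappa}\Big\}.$$
*One may take $\kappa=1-\omega(\delta)/\pi_z$ when this is positive. For $Y\in[0,1]$ the width is at most $1/\kappa-1$.*

*(ii) Let $Z$ be binary and $\Delta=\mathbb E[Y\mid Z=1,\mathbf x]-\mathbb E[Y\mid Z=0,\mathbf x]$. If $\bar a=\omega(\delta)/\min_z\pi_z<1$, then $\tau(\mathbf x)$ lies between $\Delta$ and $\Delta/(1-\bar a)$.*

*(iii) There are a level $z$ and binary potential outcomes for which every valid interval for $\mu(z,\mathbf x)$ computed from the law of $(\mathbf X,Z,Y)$ has width at least $P_p(Z^*\neq Z)$. For binary $Z$, the same holds for $\tau(\mathbf x)$.*

### 4.2 The misclassification modulus

**Theorem 4.2.** *Fix $\lambda$, $\eta$, and integers $r,J\ge2$. Write $L=\log(1/\delta)$. Parts (c) and (d) hold for small $\delta$, with positive constants depending only on the fixed parameters.*

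*(a) For counts, $\omega(\delta)=\min\{1,\ \delta/(\cosh\lambda-1)\}$.*

*(b) For unweighted thresholds, $\omega(\delta)=\min\{1,\ \delta/(e^\lambda-1)\}$.*

*(c) For thresholds with $J$ tie strengths, $\omega(\delta)=\Theta(\sqrt\delta)$. For thresholds with arbitrary real weights,*
$$c\sqrt\delta\le\omega(\delta)\le C\delta^{\alpha},\qquad\text{where } 1/\alpha=O\big(\eta^{-1}\log^2(2+1/\lambda)\big).$$
*If $\eta(1-\eta)(\cosh\lambda-1)\ge1$, this upper bound improves to $\sqrt{3\delta}$.*

*(d) For Boolean functions of $r$ thresholds with $J$ tie strengths each, $\omega(\delta)=\exp(-\Theta(\sqrt L))$. With arbitrary weights,*
$$\exp(-C\sqrt L)\le\omega(\delta)\le\exp(-c\sqrt L/\log^2L).$$
*The lower bound already holds for conjunctions of two thresholds.*

*(e) For monotone binary mappings, $\omega(\delta)\ge c$ for every $\delta>0$, with an absolute constant $c>0$. This holds even if $g^*$ is required to be monotone and deterministic.*

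The last condition in (c) holds, for example, at $p_j=1/2$ when the propensities range over $[0.09,0.91]$. The examples behind the lower bounds in (b)–(e) have nonnegative weights and $\pi_0,\pi_1\ge1/4$. By Proposition 4.1, the modulus is therefore the order of the best worst-case width for bounded outcomes under overlap.

**Intuition:** Add independent discrete Laplace noise to each treatment. Given the noisy vector, the true treatments are still independent, and each logit has moved by exactly $\pm\lambda$. Every such posterior is an assignment law covered by (2), so no bounded statistic of the noisy vector correlates much with $g-g^*$. Yet the working threshold, applied to the noisy vector, leans toward the correct side at every $t$, because the noise is symmetric. Every misclassification thus adds to the correlation, and none can cancel.

**Remark 4.3** (Means). For counts, Proposition 4.1(i) also holds at every level with $\kappa=1-\delta\coth^2(\lambda/2)$, if positive, however small $\pi_z$ is. For any weighted mean,
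$$\mathbb E_p\cosh\big(\lambda(Z-Z^*)/\|w\|_\infty\big)\le1+\delta .$$

**Remark 4.4** (A robust Chow inequality). On the uniform cube, let $\mathrm T_\rho$ be the noise operator with correlation $\rho$. The proof of (c) shows that every threshold $g$ and every $f:\{0,1\}^n\to[0,1]$ satisfy
$$\|g-f\|_1^2\le6\,\|\mathrm T_{\sqrt{2/3}}(g-f)\|_1 ,$$
and that the exponent $2$ is optimal.

### 4.3 Margin-weighted bounds

The obstruction in Proposition 4.1(iii) applies to bounds that discard $\mathbf T$ after computing $Z$. We can do better by downweighting units near the threshold.

Let $\mathrm{Lap}(\lambda)$ be the law on $\mathbb Z$ with mass proportional to $e^{-\lambda|k|}$. Write a threshold as $g=\mathbf 1[\ell>0]$, where $\ell(t)=w\cdot t-c$ and $c$ is lowered slightly so that $\ell$ has no zero on the cube. For $D$ with independent $\mathrm{Lap}(\lambda)$ entries, define
$$\sigma(t)=\mathbb E[\operatorname{sgn}\ell(t+D)],\qquad W(t)=|\sigma(t)|,\qquad A_z=\mathbb E_p\big[W\,\mathbf 1[Z=z]\big].$$
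The *margin weight* $W$ depends only on $\ell$ and $\lambda$, and can be computed by simulation.

**Theorem 4.5** (Linear width). *Let $g$ be any nonconstant threshold. Reweight all outcome expectations by $W(\mathbf T)$. Then Proposition 4.1(i) holds with $\kappa=1-\delta/(2A_z)$ if this is positive, and (ii) holds with $\bar a=\delta/(2\min_zA_z)$ if this is below one. Moreover, $A_z\ge c\,\pi_z^{1/\alpha}$. Under overlap and for bounded outcomes, the widths are therefore $O(\delta)$, uniformly in $n$ and $w$.*

*Conversely, if true mappings may be randomized, any valid interval for $\tau(\mathbf x)$ computed from the law of $(\mathbf X,\mathbf T,Y)$ has worst-case width at least $\delta\inf_{\mathbf x'}P(Z=0\mid\mathbf x')$ over binary outcomes.*

**Conclusion:** An exposure-propensity bound draws its strength from variation in the neighbors' propensities. How much it identifies depends on the working mapping, and the same $\delta$ can mean near point identification for a count and constant uncertainty for a monotone rule.

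## References

- Aigner, D. J. (1973). Regression with a binary independent variable subject to errors of observation. *J. Econometrics*.
- Aronow, P. M. & Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. *Ann. Appl. Stat.*
- Beigel, R., Reingold, N. & Spielman, D. (1995). PP is closed under intersection. *JCSS*.
- Chen, X., Waingarten, E. & Xie, J. (2017). Beyond Talagrand functions: new lower bounds for testing monotonicity and unateness. *STOC*.
- Chow, C. K. (1961). On the characterization of threshold functions. *Symp. Switching Circuit Theory and Logical Design*.
- Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Stat.*
- De, A., Diakonikolas, I., Feldman, V. & Servedio, R. (2014). Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *JACM*; arXiv:1206.0985.
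- Diakonikolas, I. & Kane, D. (2019). Degree-$d$ Chow parameters robustly determine degree-$d$ PTFs. *STOC*.
- Dorn, J. & Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA*.
- Frauen, D., Melnychuk, V. & Feuerriegel, S. (2023). Sharp bounds for generalized causal sensitivity analysis. *NeurIPS*.
- Ghosh, A., Roughgarden, T. & Sundararajan, M. (2012). Universally utility-maximizing privacy mechanisms. *SIAM J. Comput.*
- Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*
- Horowitz, J. & Manski, C. (1995). Identification and robustness with contaminated and corrupted data. *Econometrica*.
- Kahn, J., Komlós, J. & Szemerédi, E. (1995). On the probability that a random ±1-matrix is singular. *JAMS*.
- Leung, M. (2022). Causal inference under approximate neighborhood interference. *Econometrica*.
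- Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.*
- Park, Y. & Yang, X. (2026). Decomposition of spillover effects under misspecification. arXiv:2602.12023.
- Sävje, F. (2024). Causal inference with misspecified exposure mappings: separating definitions and assumptions. *Biometrika*.
- Schröder, M., Oprescu, M., Feuerriegel, S. & Kallus, N. (2026). Causal inference on networks under misspecified exposure mappings: a partial identification framework. arXiv:2602.03459.
- Sherstov, A. (2013). The intersection of two halfspaces has high threshold degree. *SIAM J. Comput.*; arXiv:0910.1862.
- Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica*.
- Xu, Q. & Forastiere, L. (2026). Higher-order spillover effects under partial interference. arXiv:2607.12855.

Theorem numbers refer to the arXiv versions.

## A Proofs

Write $\epsilon=P_p(Z^*\ne Z)$. For binary $g$, put $h(t)=g(t)-P(g^*(t)=1)$, where the probability is over the seed. Then $(2g-1)h=|h|$ and $\epsilon=\mathbb E_p|h|$. Applying (2) at the less likely level gives
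$$|\mathbb E_qh|\le\delta/2\qquad\text{for all }q\in B_\lambda(p). \tag{3}$$

### A.1 Auxiliary theory

The first lemma uses the geometric mechanism from differential privacy (Ghosh et al., 2012).

**Lemma A.1.** *Let $\mathbf T\sim P_p$, and let $D^1,\dots,D^d$ be independent of $\mathbf T$ and of each other, with independent $\mathrm{Lap}(\lambda/d)$ entries. Under (3), every function $\chi$ with $|\chi|\le1$ satisfies*
$$\big|\mathbb E[h(\mathbf T)\,\chi(\mathbf T+D^1,\dots,\mathbf T+D^d)]\big|\le\delta/2 .$$

*Proof.* Observing $T_j+D^i_j=u$ multiplies the odds of $T_j=1$ by $e^{(|u|-|u-1|)\lambda/d}=e^{\pm\lambda/d}$. The likelihood factorizes over $j$. Hence, given all noisy vectors, $\mathbf T$ has law $P_q$ for some $q\in B_\lambda(p)$. Now apply (3). ∎

The next lemma compares small-ball probabilities through characteristic functions, in the manner of Halász (1977) and Kahn et al. (1995). Put
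$$v=\eta(1-\eta),\qquad V=\frac1{\cosh\lambda-1},\qquad K=\max\{0,\lceil\log_2(1/\lambda)\rceil\}.$$

**Lemma A.2.** *Let $F(u)=P_p(|\ell(\mathbf T)|\le u)$ and $G(u)=P(|w\cdot D|<u)$, where $D$ has independent $\mathrm{Lap}(\lambda)$ entries. Then $G(u)\ge(F(u)/M)^m$ for all $u>0$ in each of these cases:*

1. *$V\le v$, with $m=1$ and $M=3$.*
2. *There are $J$ tie strengths, with $m=1$ and $M=3\,(C_0\max\{1,V/v\})^{J/2}$ for an absolute constant $C_0\geq 1$.*
3. *Always, with $m=2(K+1)^2/v$ and $M=2^{K+2}+1$.*

*Proof.* Let $\xi$ have density $(1-\cos\xi)/(\pi\xi^2)$. Its characteristic function is $\Lambda(y)=(1-|y|)_+$. Define
$$H_u(a)=\mathbb E\exp\Big(-a\sum_j\big(1-\cos(w_j\xi/u)\big)\Big).$$

**Step 1: Two comparisons.** We have $|\mathbb Ee^{isT_j}|^2=1-2p_j(1-p_j)(1-\cos s)\le e^{-2v(1-\cos s)}$. By Fubini, $\mathbb E_p\Lambda(\ell/u-j)\le H_u(v)$ for every integer $j$. For an integer $k\ge1$, the nonnegative function $\sum_{|j|\le k}\Lambda(y-j)$ equals $1$ on $[-k,k]$. Therefore
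$$F(ku)\le(2k+1)H_u(v). \tag{4}$$
If $B$ has independent entries whose characteristic functions are real and at least $e^{-a(1-\cos s)}$, then
$$P(|w\cdot B|<u)\ge\mathbb E\Lambda(w\cdot B/u)\ge H_u(a). \tag{5}$$
The characteristic function of $\mathrm{Lap}(\lambda)$ is $(1+V(1-\cos s))^{-1}\ge e^{-V(1-\cos s)}$. Thus $G(u)\ge H_u(V)$. Since $H_u$ is nonincreasing, case 1 follows from (4) with $k=1$.

**Step 2: Few tie strengths.** We may assume $V>v$. The function $e^{-x(1-\cos s)}$ is the characteristic function of the law $y\mapsto e^{-x}I_{|y|}(x)$ on $\mathbb Z$, where $I_\nu$ is the modified Bessel function. If the distinct nonzero weights $w'_k$ have multiplicities $n_k$, then
$$H_u(a)=\sum_{y}\Lambda(w'\cdot y/u)\prod_ke^{-an_k}I_{|y_k|}(an_k),$$
where $y$ runs over integer vectors.

The ratio $R=I_{\nu+1}/I_\nu$ is increasing. Indeed, $R'=1-(2\nu+1)R/x-R^2$ is positive near $0$, and at a first zero we would have $R''=(2\nu+1)R/x^2>0$, which is impossible. So $I_\nu/I_0$ is nondecreasing.

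Also $e^{-x}I_0(x)\asymp(1+x)^{-1/2}$. Passing from $a=v$ to $a=V$ therefore multiplies each factor in the product by at least $(C_0V/v)^{-1/2}$. All terms are nonnegative, so case 2 follows from (4).

**Step 3: Arbitrary weights.** A $\mathrm{Lap}(\lambda)$ variable is the difference of two independent geometric variables. The binary digits of each are independent, and digit $i$ has odds $e^{-2^i\lambda}$. Hence $D=\sum_{i=0}^K2^iB^i$ in law, with all entries of all $B^i$ independent. For $i<K$ the entries are differences of two copies of digit $i$. The entries of $B^K$ are $\mathrm{Lap}(2^K\lambda)$.

For $i<K$, put $y=(1-\cos s)/2\in[0,1]$. The characteristic function of an entry of $B^i$ is
$$1-y+y\tanh^2(2^{i-1}\lambda)\ \ge\ \tanh(2^{i-1}\lambda)^{2y}\ \ge\ e^{-2(K+1)(1-\cos s)}.$$
The first inequality is weighted AM–GM. The second uses $\coth(2^{i-1}\lambda)\le1+2/\lambda\le1+2^{K+1}$. The same lower bound holds for $B^K$, because $1/(\cosh1-1)<2$.

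Let $u'=2^{-K-1}u$. If $|w\cdot B^i|<u'$ for all $i$, then $|w\cdot D|<u$. By (5), Jensen's inequality, and (4) with $k=2^{K+1}$,
$$G(u)\ge H_{u'}(2K+2)^{K+1}\ge H_{u'}(v)^m\ge(F(u)/M)^m.\qquad∎$$

**Lemma A.3.** *With $(m,M)$ from Lemma A.2, $\sigma$ has the sign of $\ell$, and*
$$P_p\big(W<(y/M)^m\big)\le y\qquad\text{for all }y>0. \tag{6}$$
*Consequently, every $f:\{0,1\}^n\to[0,1]$ satisfies*
$$\mathbb E_p[fW]\ge\frac{(\mathbb E_pf)^{m+1}}{(m+1)M^m}. \tag{7}$$

*Proof.* For $u>0$, symmetry gives $\mathbb E\operatorname{sgn}(u+w\cdot D)=P(-u<w\cdot D\le u)\ge G(u)>0$, and the left side is odd in $u$. So $\sigma$ has the sign of $\ell$, and $W\ge(F(|\ell|)/M)^m$. Since $F$ is the distribution function of $|\ell|$, we have $P_p(F(|\ell|)<y)\le y$. This proves (6). Finally,
$$\mathbb E_p[fW]=\int_0^\infty\mathbb E_p\big[f\,\mathbf 1[W\ge s]\big]\,ds\ge\int_0^\infty(\mathbb E_pf-Ms^{1/m})_+\,ds,$$
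which is (7). ∎

**Lemma A.4.** *The moduli in Theorem 4.2 are the same for deterministic and for randomized $g^*$.*

*Proof.* Given a randomized admissible mapping, replace it by $g$ with a small probability $\theta$. This multiplies both $\delta$ and $\epsilon$ by $1-\theta$. Approximate the resulting output probabilities using finitely many fair bits.

Generate each bit as the parity of $k$ new units that have $p_j=1/2$ and are ignored by $g$. Throughout $B_\lambda(p)$, each parity has bias at most $\tanh(\lambda/2)^k$. The probabilities $P_q(Z=z)$ are bounded below there, independently of $k$. A fine enough approximation is therefore deterministic and $\delta$-admissible, and its misclassification probability is arbitrarily close to $(1-\theta)\epsilon$. ∎

**Lemma A.5.** *Let $S=\sum_{j\le n}T_j$, with all $q_j$ in a fixed compact subset of $(0,1)$. There is a smooth $f_q$ with $f_q(k)=P_q(S=k)$ for integers $k$, and $\sup|f_q^{(j)}|\le j!\,(cn)^{-(j+1)/2}$ for all $j\ge0$.*

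*Proof.* Take $f_q(y)=\frac1{2\pi}\int_{-\pi}^\pi\mathbb E_q[e^{isS}]e^{-isy}\,ds$. On this interval $|\mathbb E_qe^{isS}|\le e^{-cns^2}$. Differentiate under the integral and use $\Gamma((j+1)/2)\le\sqrt\pi\,j!$. ∎

### A.2 Proof of Proposition 4.1

(i) By Assumption 3.1,
$$\mathbb E[(Y-Q)_+\mid z,\mathbf x]\ge P_p(Z^*=z\mid Z=z)\,\mathbb E[(Y(z)-Q)_+\mid\mathbf x]\ge\kappa\,(\mu(z,\mathbf x)-Q).$$
The lower bound is symmetric. For the width, take $Q=0$ in the upper bound and $Q=1$ in the lower bound.

(ii) Let $a_z=P_p(Z^*\ne z\mid Z=z)$. Then $\Delta=(1-a_0-a_1)\tau(\mathbf x)$, and $0\le a_0+a_1\le\bar a$.

(iii) Choose $z$ with $a_z\ge\epsilon$, and set $Y(z')=\mathbf 1[z'=z]$. In a second model, let $g$ be the true mapping. Draw each $Y(z')$, independently of $\mathbf T$ given $\mathbf X$, from the first model's law of $Y$ given $Z=z'$ and $\mathbf X$. Both models give the same law of $(\mathbf X,Z,Y)$. Their values of $\mu(z,\mathbf x)$ are $1$ and $1-a_z$. For binary $Z$, their values of $\tau(\mathbf x)$ differ by $a_0+a_1$. ∎

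### A.3 Proof of Theorem 4.2: upper bounds

**Step 1: Means and counts.** Let $g(t)=w\cdot t$. Adding $sw_j$ to the logit of each $p_j$ reweights $P_p$ by $e^{sZ}$. For $|s|\le\lambda/\|w\|_\infty$, condition (2) therefore gives
$$\rho_z(s):=\mathbb E_p\big[e^{s(Z-z)}\mathbf 1[Z^*=z]\big]/\pi_z\in[1-\delta,1+\delta].$$
Multiply by $\pi_z$, sum over $z$, and average over $s=\pm\lambda/\|w\|_\infty$. This is the inequality in Remark 4.3. For counts it gives $\epsilon(\cosh\lambda-1)\le\delta$.

For counts, put $\kappa_z=P_p(Z^*=z\mid Z=z)$. Then
$$1+\delta\ge\tfrac12\big(\rho_z(\lambda)+\rho_z(-\lambda)\big)\ge\kappa_z+(\rho_z(0)-\kappa_z)\cosh\lambda .$$
Since $\rho_z(0)\ge1-\delta$, we get $\kappa_z\ge1-\delta\coth^2(\lambda/2)$.

**Step 2: Unweighted thresholds.** Write $g=\mathbf 1[S\ge k]$ for a count $S$ and an integer $k$, and put $y=S-k+1/2$. Reweight by $e^{\lambda y}$ and use (2) at level $0$. Then reweight by $e^{-\lambda y}$ and use it at level $1$. This gives
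$$|\mathbb E_p[he^{\lambda y}]|\le\delta e^{-\lambda/2}\pi_0,\qquad|\mathbb E_p[he^{-\lambda y}]|\le\delta e^{-\lambda/2}\pi_1.$$
Since $hy\ge0$ and $|y|\ge1/2$,
$$2\epsilon\sinh(\lambda/2)\le\mathbb E_p[2h\sinh(\lambda y)]\le\delta e^{-\lambda/2}.$$
Hence $\epsilon\le\delta/(e^\lambda-1)$.

**Step 3: Weighted thresholds.** As in Chow's argument, we test $h$ against a function of the same sign. Lemma A.1 with $\chi=\operatorname{sgn}\ell$, together with (7), gives
$$\frac{\epsilon^{m+1}}{(m+1)M^m}\le\mathbb E_p[|h|W]=\mathbb E_p[h\sigma]\le\frac\delta2. \tag{8}$$
The three cases of Lemma A.2 give the three upper bounds in (c), with $\alpha=1/(m+1)$ from case 3.

For Remark 4.4, take $p_j=1/2$ and $\cosh\lambda=5$, so that $V=v=1/4$. The posterior logits given $\mathbf T+D$ are independent uniform signs times $\lambda$. With $h=g-f$, it follows that
$$\epsilon^2/6\le\mathbb E_p[h\sigma]\le\mathbb E\big|\mathbb E[h\mid\mathbf T+D]\big|=\|\mathrm T_\rho h\|_1,\qquad\rho=\tanh(\lambda/2)=\sqrt{2/3}.$$

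**Step 4: Several thresholds.** Write $2g-1=\Phi(\operatorname{sgn}\ell_1,\dots,\operatorname{sgn}\ell_r)$. Let $k$ be a large integer and suppose $\epsilon\ge e^{-k}$. Define $\sigma_i$ from $\ell_i$ using $\mathrm{Lap}(\lambda/k^2)$ noise, and let $(m,M)$ be the constants of Lemma A.2 for that noise. Put
$$\beta=\big(e^{-k}/(2rM)\big)^m\le1/8 .$$
Then $\log(1/\beta)=O(k)$ with $J$ tie strengths, and $\log(1/\beta)=O(k\log^2k)$ in general. By (6), the event $\mathcal G=\{\min_i|\sigma_i|\ge\beta\}$ has probability at least $1-\epsilon/2$.

We combine the $\sigma_i$ using Newman's (1964) polynomial, as Beigel et al. (1995) do. An extra factor damps the region where this construction can have the wrong sign. Let $N=\lceil4r\log_2(1/\beta)\rceil$ and $a=2r(N+1)$, and define
$$R(u)=\prod_{j=0}^N(u+2^{-j})^{2r},\qquad \Pi(u_1,\dots,u_r)=\Big(\prod_iu_i^a\Big)\sum_{s\in\{\pm1\}^r}\Phi(s)\prod_iR(s_iu_i).$$
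The degree of $\Pi$ is at most $2ra$, which is at most $k^2$ for large $k$. The absolute values of its coefficients sum to at most $2^{r+ra}\le\beta^{-ra}$.

A monomial of degree at most $k^2$ in $\sigma_1(t),\dots,\sigma_r(t)$ is the expectation of a product of signs, each computed from its own noisy copy of $t$. Lemma A.1 with $d=k^2$ therefore gives
$$\mathbb E_p[h\,\Pi(\sigma_1,\dots,\sigma_r)]\le\beta^{-ra}\delta/2. \tag{9}$$

For $u\in[2^{-N},1]$, some $2^{-j}$ with $0\le j\le N$ lies in $[u/2,u]$. Hence $0\le R(-u)\le9^{-r}R(u)$. Also $R(u)\ge u^a$. Since $(1+9^{-r})^r\le3/2$, the term $s=\operatorname{sgn}u$ dominates the sum defining $\Pi$. On $[-1,1]^r$ we obtain two estimates:

- If $\min_i|u_i|\ge2^{-N}$, then $\Phi(\operatorname{sgn}u)\,\Pi(u)\ge\frac12\prod_i|u_i|^{2a}$.
- Otherwise, $|\Pi(u)|\le2^{-Na}\beta^{-ra}\le\beta^{3ra}$.

The event $\mathcal G$ falls under the first estimate and carries at least $\epsilon/2$ of the mass of $|h|$. So the left side of (9) is at least
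$$\tfrac\epsilon4\beta^{2ra}-\epsilon\beta^{3ra}\ge\tfrac\epsilon8\beta^{2ra}.$$
Thus $\delta\ge e^{-k}\beta^{3ra}/4$, that is, $L=O(\log^2(1/\beta))$.

We have shown that $\epsilon\ge e^{-k}$ forces $L\le Ck^2$ with $J$ tie strengths, and $L\le Ck^2\log^4k$ in general. Taking $k=\lfloor c\sqrt L\rfloor$ and $k=\lfloor c\sqrt L/\log^2L\rfloor$, respectively, with $c$ small proves the upper bounds in (d). ∎

### A.4 Proof of Theorem 4.2: lower bounds

All examples have $p_j=1/2$. On $B_\lambda(p)$ we then have $q_j\in[q_0,1-q_0]$, where $q_0=1/(1+e^\lambda)$.

**Step 1: Counts.** Let $Z=\sum_{j\le n}T_j$. Fix $0<a<\min\{1,\delta/(\cosh\lambda-1)\}$ and put $a_z=a(1-|z-n/2|\,n^{-2/3})_+$. Let $Z^*=Z\pm1$ with probability $a_Z/2$ each, and $Z^*=Z$ otherwise. Then $\epsilon\to a$ as $n\to\infty$. The propensity ratio at level $z$ is
$$1-a_z+\frac{a_{z+1}P_q(Z=z+1)+a_{z-1}P_q(Z=z-1)}{2P_q(Z=z)}.$$
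It equals $1$ unless $|z-n/2|\le n^{2/3}+1$.

For such $z$, add a common $s$ to all logits of $q$ so that the new vector $q'$ has $\sum_jq'_j=z$. Then $|s|\le\lambda+o(1)$. When the mean of a sum of independent Bernoulli variables is an integer, it is a mode (Darroch, 1964). Chebyshev's inequality thus gives $P_{q'}(Z=z)\ge c/\sqrt n$. By Lemma A.5, $P_{q'}(Z=z\pm1)/P_{q'}(Z=z)=1+O(n^{-1/2})$.

Undoing the shift multiplies these two ratios by $e^{\mp s}$. The propensity ratio is therefore $1+a_z(\cosh s-1)+o(1)$, uniformly in $z$ and $q$. So $g^*$ is admissible for large $n$.

**Step 2: Unweighted thresholds.** Take $n=1$ and $g(t)=t$. Flip the exposure with probability $a=\min\{1,\delta/(e^\lambda-1)\}$. Both propensity ratios have the form $1+a(\theta-1)$ with $\theta\in[e^{-\lambda},e^\lambda]$, so (2) holds.

**Step 3: From differences to ratios.** Suppose binary mappings $g_0,g_0^*$ disagree with probability $\epsilon_0$, and $|\mathbb E_q(g_0-g_0^*)|\le\delta_0$ on $B_\lambda(p)$. Add two units. If their treatments agree, let both mappings output that common value. Otherwise keep $g_0$ and $g_0^*$.

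Now $P_q(Z=z)\ge q_0^2$, so the new true mapping is $\delta_0/q_0^2$-admissible. Also $\epsilon=\epsilon_0/2$ and $\pi_z\ge1/4$.

This operation preserves monotonicity and commutes with conjunction. It turns a majority of $n$ units into a threshold with the two tie strengths $1$ and $n$. It therefore suffices to control $\delta_0$ below.

**Step 4: Weighted thresholds.** Let $n=2k-1$, $S=\sum_jT_j$, and $g_0=\mathbf 1[S\ge k]$. Let $g_0^*$ flip $g_0$ when $S\in\{k-1,k\}$. Then $\epsilon_0\ge c/\sqrt n$. By Lemma A.5,
$$\delta_0=\sup_q|f_q(k)-f_q(k-1)|\le C/n .$$
Taking $n$ of order $1/\delta$ proves the lower bound in (c). The same pair shows that the exponent in Remark 4.4 is optimal.

**Step 5: Two thresholds.** Sherstov (2013, Theorem 1.10) proves that any real polynomial whose sign represents the conjunction of two majorities, on disjoint sets of $k$ bits, has degree $\Omega(\log k)$.

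Take $k$ large and odd. On $\{0,\dots,k\}^2$, let $\Phi(y)=1$ if $y_1,y_2>k/2$, and $\Phi(y)=-1$ otherwise. Substituting bit sums shows that no polynomial of degree below $d=\lfloor c_0\log k\rfloor$ has the strict sign of $\Phi$ everywhere. By Gordan's theorem of the alternative, there is a function $\zeta$ on this grid with $\Phi\zeta\ge0$ and $\max|\zeta|=1$ that is orthogonal to all polynomials of degree below $d$.

Take two groups of $n=k^5$ units, with counts $S_1,S_2$. Put $n_0=(n-k)/2$ and $y_i=S_i-n_0$. Let $g_0=\mathbf 1[S_1>n/2,\ S_2>n/2]$. When $y$ lies in the grid, let $g_0^*$ flip $g_0$ with probability $|\zeta(y)|$.

Every grid point has probability at least $c/n$ under $P_p$, so $\epsilon_0\ge ck^{-5}$. For $q=(q^1,q^2)$,
$$\mathbb E_q(g_0-g_0^*)=\sum_y\zeta(y)\,f_{q^1}(n_0+y_1)\,f_{q^2}(n_0+y_2).$$
Expand the product to order $d-1$ at $y=0$. The Taylor polynomial contributes zero, and Lemma A.5 bounds the remainder. For large $k$,
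$$\delta_0\le(k+1)^2(d+1)\,k^d(cn)^{-d/2-1}\le k^{-d}\le\exp(-c'\log^2k).$$
Choosing $\log k$ to be about a large multiple of $\sqrt L$ proves the lower bound in (d).

**Step 6: Monotone mappings.** We use the random terms of Talagrand (1996) and, like Chen et al. (2017), act on the inputs that satisfy exactly one term.

Let $n=k^2$ and draw $2^k$ independent uniform $k$-subsets of the units. Call a subset *full* if all its members are treated. By Chebyshev's inequality, the treated share is within $1/k$ of $1/2$ with probability at least $3/4$. Given such an assignment, the subsets are full independently, each with a probability between $(1/2-2/k)^k$ and $(1/2+1/k)^k$. This probability is $\Theta(2^{-k})$.

We can therefore fix the subsets so that exactly one is full with $P_p$-probability at least an absolute constant $c>0$. Let $E_i$ be the event that only subset $i$ is full, and draw independent uniform signs $s_i$.

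Both mappings output $0$ if no subset is full, and $1$ if at least two are. On $E_i$, put $g_0=(1+s_i)/2$ and $g_0^*=(1-s_i)/2$. Both mappings are monotone, and $\epsilon_0\ge c$. Moreover,
$$\mathbb E_q(g_0-g_0^*)=\sum_is_iP_q(E_i),\qquad\sum_iP_q(E_i)^2\le\max_iP_q(E_i)\le(1-q_0)^k.$$
By Hoeffding's inequality, the first sum exceeds $2k(1-q_0)^{k/2}$ in absolute value with probability at most $2e^{-2k^2}$. The box $B_\lambda(p)$ has $2^{k^2}$ corners, so some choice of signs works at all of them, and hence on the whole box. Thus $\delta_0\to0$ as $k\to\infty$, which proves (e). ∎

### A.5 Proof of Theorem 4.5

Given $\mathbf x$, reweight the joint law by $W(\mathbf T)/\mathbb E_pW$. This preserves the law of the potential outcomes and their independence from $(Z,Z^*)$. Under the new law, $Z=z$ has probability $A_z/\mathbb E_pW$. By (8), $Z^*\ne Z$ has probability at most $\delta/(2\mathbb E_pW)$. The proofs of Proposition 4.1(i) and (ii) now apply unchanged. The lower bound on $A_z$ is (7) with $f=\mathbf 1[g=z]$.

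For the converse, let $a=\delta\inf_{\mathbf x'}P(Z=0\mid\mathbf x')$, with $\delta\le1$. In one model, let $Y(z)=z$ and $Z^*=ZU$, where $U$ is an independent Bernoulli$(1-a)$ seed. Its propensity ratios lie in $[1-\delta,1+\delta]$. In another, let $Z^*=Z$, $Y(0)=0$, and $Y(1)=U$. The two models have the same law of $(\mathbf X,\mathbf T,Y)$, and their spillover effects are $1$ and $1-a$. ∎

## B Practical considerations

**Limitations of the model:** As in (1), the true mapping must be the same at all covariate values. If it could change freely with $\mathbf x$, propensity variation would give no information. Our bounds also require a small uniform $\delta$, and they weaken as $\lambda\to0$. The results concern identification, and we claim no estimation rates under network dependence.

**Remaining gaps:** Two gaps remain, both for unboundedly many distinct weights. For one threshold and small $\lambda$, we prove a polynomial modulus but do not know whether its exponent is $1/2$. For several thresholds, the two bounds in Theorem 4.2(d) differ by a factor $\log^2L$ in the exponent.
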